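# Program Evaluation with Overlap in Place of Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for estimating treatment effects with many controls usually assume both overlap and approximate sparsity. We ask what overlap delivers when sparsity is dropped. The controls are all interactions of order at most $d\ge2$ among $k\ge n$ binary covariates. The propensity score and the conditional distribution of the outcome are logistic in these controls, and their coefficients are restricted only by the requirement that the probabilities stay away from zero and one. We show that the minimax rate for local distribution and quantile treatment effects is $(\sqrt{\log k}/n)^{2/(d+3)}$, including the logarithmic factor. This holds for every $d$ when the covariates are independent, and for $d=2$ also under unknown weak dependence. The orthogonal Lasso estimator remains uniformly consistent, but its exponent is exactly $1/(d+1)$. The same exponent limits every estimator that is a sum of functions of $n^{o(1)}$ observations at a time, which suggests that the gap is computational.

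*Keywords:* overlap, approximate sparsity, interactions, quantile treatment effects, Lasso, minimax rate, low-degree lower bound.

## 1. Introduction

Empirical researchers often make an exogeneity assumption more credible by controlling for many covariates and their interactions. Belloni, Chernozhukov, Fernández-Val, and Hansen (2017), henceforth BCFH, show how to estimate local average and quantile treatment effects in this setting. They fit a Lasso for the propensity score and a continuum of logistic Lassos for threshold indicators of the outcome. The fits are then combined in an orthogonal score.

Their theory uses two kinds of restrictions. The first is *overlap*: the propensity score and the conditional probabilities of the threshold events are almost surely bounded away from zero and one (their Assumptions 4.1(iii) and 6.2(iii)). The second is *approximate sparsity* of each of these infinitely many regressions (their Assumption 4.2).

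When the controls are interactions, as in their application, the two restrictions are linked. A low-order polynomial that is bounded at every configuration of the covariates cannot depend substantially on many of them. This raises the question studied here. *If sparsity is deleted and overlap is kept, how well can treatment effects be estimated, and is the Lasso still the right way to select controls?*

We answer it for $k\ge n$ binary covariates and interactions of order at most $d\ge2$. Put

$$
\ell=\log k,\qquad \tau_n=\Big(\frac{\ell}{n}\Big)^{1/(d+1)},\qquad \rho_n=\Big(\frac{\sqrt\ell}{n}\Big)^{2/(d+3)} .
$$

The *first main contribution* is that the minimax rate is $\rho_n$. We construct an estimator that attains it uniformly over thresholds. We also show that no estimator does better, even at one threshold and with a known covariate law. The estimator selects raw covariates rather than individual interactions. It scores each candidate set by the total signal in its interactions, none of which need be detectable alone.

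The *second main contribution* concerns computationally simple estimators. The orthogonal Lasso estimator converges at the rate $\tau_n$ without any sparsity assumption, and we prove that its exponent cannot be improved. With pairwise interactions the Lasso exponent is $1/3$ and the optimal exponent is $2/5$. With three-way interactions they are $1/4$ and $1/3$. Our optimal estimator searches over exponentially many sets, and we prove that no low-degree statistic improves on the Lasso exponent.

An informal calculation explains the two rates. Overlap implies that some $N$ covariates leave an omitted variable bias of order $1/N$. Estimating their $N^d$ interactions one at a time costs $N^d\ell/n$, and balancing the two terms gives $\tau_n$. Estimating only the sum of their squares, simultaneously over all $e^{N\ell}$ candidate sets, costs $\sqrt{N^d\cdot N\ell}/n$. Balancing then gives $\rho_n$.

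### Links to the literature

D'Amour et al. (2021) show that strict overlap forces covariate means to be nearly balanced in high dimensions, and they discuss sparse propensity scores as one way for overlap to hold. We use the reverse implication. Some model is needed for this: Zeng et al. (2024) show that with unrestricted regressions the number of covariate cells cannot greatly exceed $n$.

The compressibility of bounded polynomials is classical. It goes back to Littlewood (1930) and Bohnenblust and Hille (1931). Dinur et al. (2007) prove that such polynomials are close to functions of few coordinates. Eskenazis and Ivanisvili (2022) learn them under the uniform law with a sample size that corresponds to squared error $\tau_n$; see also Eskenazis, Ivanisvili, and Streck (2023). Our Lemma 2.1 adapts this principle to dependent covariates, and the principle itself is not ours. These papers concern the function rather than a functional of it.

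The closest work on functionals is Bradic, Chernozhukov, Newey, and Zhu (2019). In a Gaussian partially linear model with $s$-term approximation errors $s^{-\xi}$, $\xi\le1/2$, they prove the lower bound $(\log p/n)^{2\xi/(2\xi+1)}$, where $p$ is the number of controls. Overlap yields $\xi=1/(2d)$, at which their bound is exactly $\tau_n$. Structure-agnostic theory also points to the product of the two learning errors (Balakrishnan, Kennedy, and Wasserman, 2023). Our rate is polynomially faster, so overlap carries information that the sparsity index does not record.

Our selection step follows the double selection idea of Belloni, Chernozhukov, and Hansen (2014). Selection through quadratic functionals appears in Comminges and Dalalyan (2012). The bias correction draws on Kerkyacharian and Picard (1996), Robins et al. (2008), and Newey and Robins (2018). The lower bound uses mixtures as in Robins et al. (2009), built from random polynomials of Kahane–Salem–Zygmund type (Kahane, 1985). The resulting testing problem resembles submatrix detection (Butucea and Ingster, 2013; Ma and Wu, 2015). Our notion of low degree is the samplewise degree of Brennan et al. (2021); see Wein (2025) for a survey.

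### Plan of the Paper

Section 2 defines the parameters and the model. Section 3 describes the estimators, and Section 4 states the results. Appendix A collects notation and tools, and Appendices B–D contain the proofs.

## 2. The Setting and Target Parameters

### 2.1. Observables and Reduced Form Parameters

We observe $n$ independent copies of $W=(Y,D,Z,X)$. The outcome $Y$ is real, the treatment $D$ and the instrument $Z$ are binary, and $X\in\{-1,1\}^k$. For $u\in\mathcal U=[-1,1]$ define

$$
V_u=D\,1(Y\le u),\qquad m(x)=P(Z=1\mid X=x),\qquad g_u(x)=\mathrm E[V_u\mid Z=1,X=x].
$$

Our basic target is the reduced form process

$$
\alpha_u=\mathrm E[g_u(X)],\qquad u\in\mathcal U .
$$

More generally, let $\alpha_V(z)=\mathrm E\{\mathrm E[V\mid Z=z,X]\}$. Under the usual instrumental variable conditions, the distribution function of the potential outcome in state $j\in\{0,1\}$ among compliers is

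$$
\theta_u(j)=\frac{\alpha_{1(D=j,Y\le u)}(1)-\alpha_{1(D=j,Y\le u)}(0)}{\alpha_{1(D=j)}(1)-\alpha_{1(D=j)}(0)} ;\tag{2.1}
$$

see BCFH, Section 2. The local distribution treatment effect is $\theta_u(1)-\theta_u(0)$. The local quantile treatment effect is the difference of the left inverses. Each term in (2.1) has the form of $\alpha_u$ after relabeling $Z$ or $D$, or after taking $V_u$ constant in $u$. It therefore suffices to study $\alpha_u$.

### 2.2. A Model with Overlap and No Sparsity

Fix $d\ge2$. The controls are the interactions $x_S=\prod_{i\in S}x_i$ with $|S|\le d$. Let $\mathcal H$ be their span, and let $\mathcal H_J$ be the span of those with $S\subseteq J$. For $h=\sum_Sh_Sx_S$, we write $|h|_1$ and $|h|_2$ for the norms of the coefficient vector. We write $\|h\|_\infty$ for the maximum of $|h|$ on the cube and $\|h\|_q$ for the $L^q(P)$ norm. The derivative $\partial_ih$ is that of the multilinear polynomial.

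Throughout, $k\ge n$ and $\ell=n^{o(1)}$. The constants $c_0\in(0,1/10]$ and $C_0\ge1$ are fixed and known.

**Assumption 2.1 (Covariates).** For all $J$, $x$, $h\in\mathcal H$, and $q\ge2$:

- (i) $P(X_J=x_J)\ge c_0^{|J|}$;
- (ii) $\operatorname{Var}h(X)\le C_0\sum_i\|\partial_ih\|_2^2$;
- (iii) $\|h\|_q\le C_0q^{d/2}\|h\|_2$.

**Assumption 2.2 (Overlap).** There are $a,b_u\in\mathcal H$ with $m=\Lambda(a)$ and $g_u=\Lambda(b_u)$, where $\Lambda$ is the logistic function. For each $u\in\mathcal U$, both $m(X)$ and $g_u(X)$ lie in $[c_0,1-c_0]$ almost surely. The map $u\mapsto\alpha_u$ is $C_0$-Lipschitz.

Let $\mathcal P_n$ be the set of laws that satisfy both assumptions.

**Comment 2.1.** The uniform law satisfies Assumption 2.1. With suitable constants, so does any product law whose marginal probabilities are bounded away from zero, by the Efron–Stein inequality and hypercontractivity (O'Donnell, 2014, Chapters 8–10). So does any law whose density with respect to such a product is bounded above and below. That density may depend on all $k$ covariates in an arbitrary way. ∎

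### 2.3. The Sparsity Implied by Overlap

By Assumption 2.1(i), $X$ has full support. Overlap therefore gives $\|a\|_\infty,\|b_u\|_\infty\le\log(1/c_0)$.

**Lemma 2.1 (Approximation by Few Covariates).** *Under Assumption 2.1(ii), there is a constant $C_1=C_1(d,C_0)$ with the following property. For each $h\in\mathcal H$ and each integer $1\le N\le k$, there are a set $J$ of size $N$ and $h^N\in\mathcal H_J$ such that*

$$
\|h-h^N\|_2\le C_1N^{-1/2}\|h\|_\infty,\qquad |h^N|_1\le C_1N^{(d-1)/2}\|h\|_\infty,\qquad \|h^N\|_\infty\le C_1\|h\|_\infty .
$$

The approximation uses $s\asymp N^d$ controls and has error of order $s^{-1/(2d)}$. This is too slow for the root-$n$ theory of BCFH.

## 3. Estimation of the Reduced Form Process

Set

$$
M=\lceil1/\tau_n\rceil,\quad N=\lceil1/\rho_n\rceil,\quad \bar C=\max\{1,C_1\log(1/c_0)\}^2,\quad R=\bar CM^{(d-1)/2}.
$$

With $\Psi(t)=\log(1+e^t)$, the logistic losses for $a$ and $b_u$ are

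$$
\Psi(h(X))-Zh(X)\qquad\text{and}\qquad Z\{\Psi(h(X))-V_uh(X)\}.\tag{3.1}
$$

We write $\mathbb E_I$ for the average over a subsample $I$, and $\mathbb E_n$ for the full-sample average.

### 3.1. The Orthogonal Lasso Estimator

Let $\hat a$ and $\hat b_u$ minimize over $\mathcal H$ the sample averages of (3.1) plus $\lambda|h|_1$, where $\lambda=\kappa\sqrt{\ell/n}$. Put $\hat m=\Lambda(\hat a)\vee c_0$, $\hat g_u=\Lambda(\hat b_u)$, and

$$
\hat\alpha^L_u=\mathbb E_n\big[\hat g_u+Z(V_u-\hat g_u)/\hat m\big].
$$

This is the Lasso version of the BCFH estimator, with equal penalty loadings and a trimmed propensity score. It does not split the sample.

The optimal estimator takes three steps. Divide the sample into five folds of size $\lfloor n/5\rfloor$. Carry out the steps for each $u$ in the grid $\{-1+2i/n:0\le i\le n\}$, breaking ties by a fixed rule. At other thresholds, use the estimate at the nearest grid point.

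### 3.2. First Step: Pilot Estimates

Let $\Theta$ consist of those $h\in\mathcal H$ that depend on at most $M$ covariates and satisfy $|h|_1\le R$ and $\|h\|_\infty\le\bar C$. Let $\tilde a$ and $\tilde b_u$ minimize the fold-1 averages of (3.1) over $\Theta$. Suppressing $u$, put $\tilde m=\Lambda(\tilde a)$ and $\tilde g=\Lambda(\tilde b_u)$. Define residuals and weights by

$$
\xi_1=\frac Z{\tilde m}-1,\qquad \xi_2=\frac{Z(V_u-\tilde g)}{\tilde m},\qquad w_1=1-\tilde m,\qquad w_2=\tilde g(1-\tilde g).
$$

We also need a proxy $Q$ for the law of $X$. We consider three cases.

- **(a)** The law of $X$ is known, and $Q$ equals it.
- **(b)** The covariates are independent with unknown marginals, and $Q$ is the product of the fold-2 empirical marginals.
- **(c)** The law of $X$ is unknown, $d=2$, and $Q$ is the fold-2 empirical law.

### 3.3. Second Step: Selection of Covariates

For $j\in\{1,2\}$, a set $J$ of size $N$, and a subsample $I$, define the series fit

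$$
\hat r^{\,I}_{j,J}=\arg\min_{h\in w_j\mathcal H_J}\big\{Q[h^2]-2\mathbb E_I[\xi_jh]\big\}.\tag{3.2}
$$

Set it to zero if there is no unique minimizer.

Compute (3.2) on fold 3 for every $J$. Cut fold 4 into $\lceil24N\ell\rceil$ equal blocks, and let $\hat S_{j,J}$ be the median of the block averages of $\xi_j\hat r_{j,J}$. Choose $\hat J_j$ to maximize $\hat S_{j,J}$.

### 3.4. Third Step: A Third-Order Score

Cut fold 5 into $\lceil16\log n\rceil$ equal groups, and cut each group into four equal parts $I_1,\dots,I_4$. Within a group, let

$$
h_1=\hat r^{\,I_1}_{1,\hat J_1},\qquad h_1'=\hat r^{\,I_2}_{1,\hat J_1},\qquad h_2=\hat r^{\,I_3}_{2,\hat J_2},
$$

and compute

$$
T=\mathbb E_{I_4}\big[\tilde g+\xi_2-h_1\xi_2-h_2\xi_1\big]+Q'\big[h_1h_2+h_1h_1'h_2\big].\tag{3.3}
$$

Here $Q'=Q$ in cases (a) and (b), and $Q'=\mathbb E_{I_4}$ in case (c). The estimator $\hat\alpha_u$ is the median of $T$ over the groups.

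The first two terms of (3.3) form the usual orthogonal score. The others remove its quadratic and cubic biases.

## 4. Theory: What Overlap Alone Delivers

**Theorem 4.1 (Exponent of the Orthogonal Lasso Estimator).** *Fix $\kappa\ge\kappa_0$, where $\kappa_0\ge1$ depends only on $d$. There are constants $c,C>0$ such that:*

*(i) $\sup_{u\in\mathcal U}|\hat\alpha^L_u-\alpha_u|\le C\tau_n$ with probability $1-o(1)$, uniformly in $P\in\mathcal P_n$;*

*(ii) along some sequence $P_n\in\mathcal P_n$ with uniform covariates, $\hat\alpha_0^L-\alpha_0\ge cn^{-1/(d+1)}$ with probability $1-o(1)$.*

The next two theorems are the main result.

**Theorem 4.2 (Rate of the Three-Step Estimator).** *In each of the cases (a), (b), and (c), there is a constant $C$ such that*

$$
\sup_{u\in\mathcal U}|\hat\alpha_u-\alpha_u|\le C\rho_n
$$

*with probability $1-o(1)$, uniformly over the laws in $\mathcal P_n$ covered by that case.*

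**Corollary 4.1 (Structural Parameters).** *In the setting of Theorem 4.2, suppose that each regression entering (2.1) either satisfies Assumption 2.2 or is a known constant. Suppose also that the denominator of (2.1) is bounded away from zero. Then the plug-in estimator of the local distribution treatment effect has error $O_P(\rho_n)$, uniformly on $\mathcal U$.*

*If, in addition, $\partial_u\theta_u(j)$ is bounded below by a positive constant on $\mathcal U$ for $j=0,1$, the same rate holds for the local quantile treatment effect. It is uniform over the levels at which both quantiles lie in $[-1/2,1/2]$.*

**Theorem 4.3 (Matching Lower Bound).** *Let $\mathcal P_n^\circ$ consist of the laws in $\mathcal P_n$ for which $X$ is uniform, $D=Z$, the outcome given $(Z=0,X)$ is standard logistic, and $\partial_u\alpha_u\ge1/10$ on $\mathcal U$. Let $\Delta(P)$ be $\alpha_0$, the distribution effect at zero, or the median effect. There is a constant $c>0$ such that*

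$$
\inf_{\hat\Delta}\sup_{P\in\mathcal P_n^\circ}P\big(|\hat\Delta-\Delta(P)|\ge c\rho_n\big)\ge\tfrac12-o(1).
$$

*Moreover, there is a law $P_0\in\mathcal P_n^\circ$ under which $(Y,D,Z)$ is independent of $X$, with the following property. Every confidence interval with coverage $1-\beta$ on $\mathcal P_n^\circ$ has length at least $c\rho_n$ with $P_0$-probability at least $1-2\beta-o(1)$.*

The laws in $\mathcal P_n^\circ$ satisfy the conditions of Corollary 4.1. Thus $\rho_n$ is the minimax rate in cases (b) and (c), and in case (a) for the uniform law. The band $\hat\alpha_u\pm C\rho_n$ is honest. Its width cannot be reduced in order, even at a law with no confounding.

Call an estimator *of order $q$* if it has the form $\sum_{|A|\le q}T_A((W_i)_{i\in A})$. The sum is over subsets of the sample, and the $T_A$ are arbitrary functions that are square integrable under the laws considered. This class contains all polynomials of degree $q$ in the data and all U-statistics of order $q$ with such kernels.

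**Theorem 4.4 (A Barrier for Low-Order Estimators).** *Let $1\le q_n=n^{o(1)}$. There is a constant $c>0$ such that, for large $n$, every estimator $\hat\Delta$ of order $q_n$ satisfies*

$$
\sup_{P\in\mathcal P_n^\circ}\big\{\mathrm E_P(\hat\Delta-\Delta(P))^2\big\}^{1/2}\ge c\,\big(nq_n^{d^2}\big)^{-1/(d+1)}=\tau_n\,n^{-o(1)} .
$$

**Comment 4.1 (Computation).** Theorem 4.4 is unconditional, but it concerns a restricted class of estimators. Bounds of this kind are standard evidence of computational hardness. We do not prove hardness for all polynomial-time algorithms. The Lasso estimator need not be of low order, which is why Theorem 4.1(ii) has its own proof. ∎

**Comment 4.2 (Scope).** The results use overlap almost surely, as BCFH impose it, together with full support. Overlap with high probability would not give Lemma 2.1, as the index $k^{-1/2}\sum_ix_i$ shows. Unlike BCFH, we take the logistic specification in the full dictionary to be exact. For $d\ge3$ with an unknown dependent covariate law, our results only place the minimax rate between $\rho_n$ and $\tau_n$. ∎

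## Appendix A. Notation and Key Tools

We write $P[\varphi]$ for the integral of $\varphi$ over a fresh observation, with fitted functions held fixed. Constants in $\lesssim$ depend only on $(d,c_0,C_0,\kappa)$. We take $n$ large and drop the subscripts from $\tau_n$ and $\rho_n$. We use Bernstein's inequality and the following facts.

**(T1) Medians.** Suppose that each of $B$ independent variables is within $\epsilon$ of $\mu$ with probability at least $3/4$. By Hoeffding's inequality, their median is within $\epsilon$ of $\mu$ with probability at least $1-e^{-B/8}$.

**(T2) Talagrand's inequality** (Bousquet, 2002). Let $S=\sup_\varphi|(\mathbb E_n-P)\varphi|$ over a separable class bounded by $b$, with variances at most $v$. With probability at least $1-e^{-t}$, we have $S\le2\mathrm ES+C(\sqrt{vt/n}+bt/n)$, where $C$ is absolute.

**(T3) Lower tail of a Gram matrix** (Oliveira, 2016, Theorem 1.1). Let $\mathcal W$ be a linear space of dimension $K$ on which $\|h\|_4^2\le L\|h\|_2^2$. With probability at least $1-e^{-t}$,

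$$
\mathbb E_n[h^2]\ge\big(1-CL\sqrt{(K+t)/n}\big)\|h\|_2^2\quad\text{for all }h\in\mathcal W,
$$

where $C$ is absolute.

**(T4) Conditioned Gaussian vectors.** A standard Gaussian vector $\gamma$ conditioned on a convex body is a 1-Lipschitz image of a standard Gaussian vector (Caffarelli, 2000). Hence $\mathrm Ee^{F(\gamma)-\mathrm EF(\gamma)}\le e^{L^2/2}$ whenever $F$ is $L$-Lipschitz on that body.

**Lemma A.1 (A Maximal Inequality).** *Let $R\ge1$. Let $\varphi:\{0,1\}\times[-R,R]^3\to\mathbb R$ be bounded by $LR$ and $L$-Lipschitz in its last three arguments. With probability at least $1-1/k$,*

$$
\sup_{u,\ |h|_1\le R,\ |h'|_1\le R}\big|(\mathbb E_n-P)\varphi(Z,RV_u,h(X),h'(X))\big|\le C_dLR\sqrt{\ell/n},
$$

*where $C_d$ depends only on $d$.*

**Proof.** Subtract one fixed member of the class, which contributes at most $LR/\sqrt n$ in expectation, and symmetrize. For $L$-Lipschitz maps $\varphi_i$ and independent signs, the vector contraction inequality of Maurer (2016) states that

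$$
\mathrm E\sup_y\sum_i\epsilon_i\varphi_i(y_i)\le\sqrt2L\,\mathrm E\sup_y\sum_{i,j}\epsilon_{ij}y_{ij}.
$$

Apply it to $\pm\varphi$. After sorting the $Y_i$, Doob's inequality gives $\mathrm E\sup_u\sum_i\epsilon_iV_{ui}\le2\sqrt n$. There are at most $k^{d+1}$ controls, all with values $\pm1$, so $\mathrm E\sup_{|h|_1\le R}\sum_i\epsilon_ih(X_i)\le C_dR\sqrt{n\ell}$. This bounds the expected supremum. McDiarmid's inequality, with differences $2LR/n$, completes the proof. ∎

## Appendix B. Proofs of Lemma 2.1 and Theorem 4.1(i)

### B.1. Proof of Lemma 2.1

**Step 1 (A Littlewood inequality).** This step is classical; compare Filmus et al. (2016). A multilinear polynomial $h$ is bounded by $\|h\|_\infty$ on $[-1,1]^k$. For $x\in[-2,2]^k$, the polynomial $t\mapsto h(tx/2)$ has degree at most $d$ and is bounded by $\|h\|_\infty$ on $[-1,1]$. All norms on such univariate polynomials are equivalent, so

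$$
\sup_{x\in[-2,2]^k}|h(x)|\lesssim\|h\|_\infty.\tag{B.1}
$$

Fix $x$ in the cube and put $y_i=\operatorname{sign}\partial_ih(x)$. By (B.1), the polynomial $t\mapsto h(x+ty)$ is $O(\|h\|_\infty)$ on $[-1,1]$. So is its derivative at zero, which equals $\sum_i|\partial_ih(x)|$.

Now average over uniform $x$. Bonami's inequality and Hölder's inequality give $|h'|_2\le3^d\,2^{-k}\sum_x|h'(x)|$ for every $h'\in\mathcal H$. Therefore

$$
\sum_i|\partial_ih|_2\lesssim\|h\|_\infty,\qquad\text{where }|\partial_ih|_2^2=\sum_{S\ni i}h_S^2 .\tag{B.2}
$$

**Step 2 (An averaging operator).** With $\partial_S=\prod_{i\in S}\partial_i$, define

$$
(\mathsf Ah)(x)=\mathrm E\,h(x+X)=\sum_SP[\partial_Sh]\,x_S .
$$

This operator maps each $\mathcal H_J$ into itself. It satisfies $|\mathsf Ah|_1\le2^d|h|_1$, and $\|\mathsf Ah\|_\infty\lesssim\|h\|_\infty$ by (B.1).

The operator $I-\mathsf A$ lowers the degree and annihilates constants. Hence $\mathsf A^{-1}=\sum_{j=0}^d(I-\mathsf A)^j$. So $\mathsf A^{-1}$ also preserves each $\mathcal H_J$ and is bounded in both norms.

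Assumption 2.1(ii) reads $\|h\|_2^2\le(P[h])^2+C_0\sum_i\|\partial_ih\|_2^2$. Iterating it $d$ times, in the manner of Adamczak and Wolff (2015), gives

$$
\|h\|_2^2\le C_0^d\,d!\,|\mathsf Ah|_2^2.\tag{B.3}
$$

**Step 3 (Truncation).** Normalize $\|h\|_\infty=1$. Put $f=\mathsf Ah$ and $t_i=|\partial_if|_2$, so that $\sum_it_i\lesssim1$ by (B.2). Let $J$ index the $N$ largest $t_i$. Let $f_J(x)=f(x_J,0)$ and $h^N=\mathsf A^{-1}f_J$.

Since $t_i\lesssim1/N$ outside $J$, (B.3) gives

$$
\|h-h^N\|_2^2\lesssim|f-f_J|_2^2\le\sum_{i\notin J}t_i^2\lesssim1/N .
$$

Each $i\in J$ belongs to $O(N^{d-1})$ sets $S\subseteq J$ of size at most $d$. By Cauchy–Schwarz,

$$
|f_J|_1\lesssim|f_\emptyset|+N^{(d-1)/2}\sum_{i\in J}t_i\lesssim N^{(d-1)/2}.
$$

Finally, $\|f_J\|_\infty\le\|f\|_\infty\lesssim1$. Step 2 transfers the last two bounds to $h^N$. ∎

### B.2. Proof of Theorem 4.1(i)

**Step 1 (Prediction error).** We use the convexity argument of van de Geer (2008). We treat $\hat b_u$; the argument for $\hat a$ is the same.

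The excess risk $\mathcal E_u(h)$ of the second loss in (3.1) is the mean of $m(X)$ times the Bernoulli Kullback–Leibler divergence from $g_u(X)$ to $\Lambda(h(X))$. Pinsker's inequality and $\Psi''\le1/4$ give

$$
2c_0\|\Lambda(h)-g_u\|_2^2\le\mathcal E_u(h)\le\|h-b_u\|_2^2/8 .\tag{B.4}
$$

By Lemma 2.1, $b_u^M\in\Theta$ and $\mathcal E_u(b_u^M)\le\bar C/M\le\lambda R$. Also $\lambda R\asymp\tau$.

Apply Lemma A.1 with radius $4R$ and $L=3$. If $\kappa_0$ is large, then with probability $1-o(1)$ the sample and population risks differ by at most $\lambda R/2$, for all $u$ and all $|h|_1\le4R$.

If $|\hat b_u|_1\le4R$, put $h=\hat b_u$. Otherwise let $h$ be a point with $|h|_1=4R$ on the segment from $b_u^M$ to $\hat b_u$. By convexity, the penalized criterion at $h$ is at most its value at $b_u^M$. Hence

$$
\mathcal E_u(h)+\lambda|h|_1\le\mathcal E_u(b_u^M)+\lambda|b_u^M|_1+\lambda R\le3\lambda R .
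$$

This rules out the second case. Thus $|\hat b_u|_1\le3R$ and $\|\hat g_u-g_u\|_2^2\lesssim\tau$ for all $u$. Likewise $|\hat a|_1\le3R$ and $\|\hat m-m\|_2^2\lesssim\tau$, since trimming can only reduce the error.

**Step 2 (The score).** The score is a bounded Lipschitz function of $(V_u,\hat a(X),\hat b_u(X))$. By Lemma A.1, its sample and population means differ by $O(R\sqrt{\ell/n})=O(\tau)$, uniformly in $u$. Its population mean is

$$
\alpha_u+P[(m/\hat m-1)(g_u-\hat g_u)]=\alpha_u+O(\tau).\qquad∎
$$

## Appendix C. Proofs of Theorem 4.2 and Corollary 4.1

### C.1. Proof of Theorem 4.2

**Step 0 (Preparation).** Put $K=N^d$ and $\nu=N\ell$, so that $\sqrt{K\nu}/n\asymp\rho$. Write $x\ll y$ if $x\le n^{-c}y$ for some $c>0$. Comparing exponents and using $d\ge2$ gives

$$
\tau^2\ll\rho,\quad n^{-1/2}\ll\rho,\quad\tau\ll K/n,\quad\nu\ll\sqrt n\wedge K,\quad M\vee\ell\ll N.\tag{C.1}
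$$

When $d=2$, we also have $K=n^{4/5+o(1)}\ll n$ and $\tau\sqrt{K/n}=n^{-13/30+o(1)}\ll\rho$.

There are at most $2(n+1)k^N\le e^{2\nu}$ triples $(j,u,J)$. Events that each fail with probability $O(e^{-3\nu})$ therefore hold for all triples with probability $1-o(1)$. At each stage we condition on the earlier folds and work on the events already established.

**Step 1 (Pilots and expansion).** Since $b_u^M\in\Theta$, Lemma A.1 gives $\sup_u\mathcal E_u(\tilde b_u)\lesssim\tau$ with probability $1-o(1)$, and similarly for $\tilde a$. Put $\delta_1=a-\tilde a$ and $\delta_2=b_u-\tilde b_u$. All four indices are bounded, so (B.4) and Assumption 2.1(iii) give

$$
\|\delta_j\|_\infty\lesssim1,\qquad\|\delta_j\|_4^2\lesssim\tau .
$$

Let $r_j=\mathrm E[\xi_j\mid X]$. Then $r_1=m/\tilde m-1$ and $r_2=(1+r_1)(g_u-\tilde g)$, so $\|r_j\|_4^2\lesssim\tau$. The identity

$$
g_u-\tilde g=r_2-r_1r_2+r_1^2r_2-r_1^3(g_u-\tilde g)
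$$

and Hölder's inequality yield

$$
\alpha_u=P[\tilde g+r_2-r_1r_2+r_1^2r_2]+O(\tau^2).\tag{C.2}
$$

By Taylor's theorem, $|r_j-w_j\delta_j|\lesssim\delta_1^2+\delta_2^2$. Let $\Pi_J$ be the projection in $L^2(P)$ onto $\mathcal W=w_j\mathcal H_J$. Lemma 2.1, applied to $\delta_j$, gives

$$
\min_{|J|=N}\|r_j-\Pi_Jr_j\|_2^2\lesssim1/N+\tau^2\lesssim\rho.\tag{C.3}
$$

**Step 2 (Moments on $\mathcal W$).** The residuals $\xi_j$ are bounded, the weights $w_j$ are bounded above and below, and $\dim\mathcal W\lesssim K$. For $h\in\mathcal H_J$, Assumption 2.1(i) gives $\|h\|_\infty\le c_0^{-1}\|h\|_N$. Together with Assumption 2.1(iii), this shows that

$$
\|h\|_q\lesssim(q\wedge N)^{d/2}\|h\|_2,\qquad h\in\mathcal W,\quad2\le q\le\infty.\tag{C.4}
$$

Take $\|h\|_2=1$ and an integer $q\ge3$. By Cauchy–Schwarz and (C.4),

$$
P[|h|^q]\le\|h\|_4^2\|h\|_{2(q-2)}^{q-2}\le C^q(qN^{d/2-1})^{q-2},
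$$

$$
P[h^{2q}]\le\|h\|_8^4\|h\|_{4(q-2)}^{2(q-2)}\le C^q(qN^{d-1})^{q-2}.
$$

These are Bernstein moment conditions. For a fixed $h\in\mathcal W$ and a new fold $I$, with probability $1-O(e^{-3\nu})$,

$$
|(\mathbb E_I-P)[\xi_jh]|\lesssim\|h\|_2\big(\sqrt{\nu/n}+\ell\sqrt K/n\big),\tag{C.5}
$$

$$
|(\mathbb E_I-P)[h^2]|\lesssim\|h\|_2^2\big(\sqrt{\nu/n}+\ell K/n\big).\tag{C.6}
$$

**Step 3 (The proxy $Q$).** We claim that there is $\eta=o(1)$ with $\eta\tau\lesssim\rho$ such that, with probability $1-o(1)$, for all triples,

$$
Q[h^2]\ge(1-\eta)\|h\|_2^2\ \ \text{on }\mathcal W,\qquad Q[(\Pi_Jr_j)^2]\le(1+\eta)\|\Pi_Jr_j\|_2^2.\tag{C.7}
$$

In case (a), take $\eta=0$. In case (c), take $\eta=C\sqrt{K/n}$ and use (T3) and (C.6).

In case (b), Hoeffding's inequality puts all $k$ empirical marginals within $C\sqrt{\ell/n}$ of the truth. Consider any set of at most $4N$ coordinates, and let $\omega$ be the density of their $Q$-law with respect to their $P$-law. It is a product of independent factors with mean one, each within $C\sqrt{\ell/n}$ of one. So $P[\omega^q]\le(1+C\ell/n)^{4N}$ for $q=2,4$, and

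$$
\|\omega-1\|_2\lesssim\sqrt{\nu/n},\qquad\|\omega\|_4\lesssim1.\tag{C.8}
$$

Elements of $\mathcal W$ depend on at most $M+N\le2N$ coordinates. Hence $|(Q-P)[h^2]|\le\|\omega-1\|_2\|h\|_4^2$, which gives (C.7) with $\eta=C\sqrt{\nu/n}$. By (C.1), $\eta\tau\lesssim\sqrt{\tau\nu/n}\lesssim\rho$. This proves the claim.

Let $\phi$ be an orthonormal basis of $\mathcal W$ in $L^2(P)$. Put $G=Q[\phi\phi^\top]$ and $v=P[\phi r_j]$. The fit (3.2) is $\phi^\top G^{-1}\mathbb E_I[\phi\xi_j]$, and its mean is $\bar h=\phi^\top G^{-1}v$. By (C.7),

$$
(1-\eta)\|v\|^2\le2\|v\|^2-v^\top Gv\le v^\top G^{-1}v\le\|v\|^2/(1-\eta),
$$

$$
(1-\eta)\|G^{-1}v-v\|^2\le v^\top G^{-1}v-2\|v\|^2+v^\top Gv\lesssim\eta\|v\|^2 .
$$

Since $\|v\|^2=\|\Pi_Jr_j\|_2^2\lesssim\tau$, we conclude that

$$
P[r_j\bar h]=\|\Pi_Jr_j\|_2^2+O(\rho),\qquad\|\bar h-\Pi_Jr_j\|_2^2\lesssim\rho,\qquad\|\bar h\|_2^2\lesssim\tau.\tag{C.9}
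$$

**Step 4 (Selection).** Let $I$ be fold 3, and let $\hat r$ be its fit. Symmetry of $G$ gives $P[r_j\hat r]=\mathbb E_I[\xi_j\bar h]$. By (C.5), (C.9), and (C.1),

$$
\big|P[r_j\hat r]-\|\Pi_Jr_j\|_2^2\big|\lesssim\rho+\sqrt{\tau\nu/n}+\ell\sqrt K/n\lesssim\rho .
$$

Next apply (T2) to $\{\xi_jh:h\in\mathcal W,\ \|h\|_2\le1\}$. This class has variances $O(1)$ and envelope $O(\sqrt K)$, by (C.4). Its expected supremum is $O(\sqrt{K/n})$. Thus

$$
\|\hat r\|_2\le2\|\mathbb E_I[\phi\xi_j]\|\lesssim\sqrt\tau+\sqrt{K/n}+\sqrt{\nu/n}+\nu\sqrt K/n\lesssim\sqrt{K/n}.
$$

Given fold 3, each block average in fold 4 has mean $P[r_j\hat r]$ and standard deviation $O(\|\hat r\|_2\sqrt{\nu/n})=O(\rho)$. Chebyshev's inequality and (T1) show that, for all triples,

$$
\big|\hat S_{j,J}-\|\Pi_Jr_j\|_2^2\big|\lesssim\rho .
$$

Since $\|r_j-\Pi_Jr_j\|_2^2=\|r_j\|_2^2-\|\Pi_Jr_j\|_2^2$, the set $\hat J_j$ attains the minimum in (C.3) up to $O(\rho)$. Let $\bar h_j$ be the mean fit on $\hat J_j$. By (C.9),

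$$
\|r_j-\bar h_j\|_2^2\lesssim\rho,\qquad j=1,2.\tag{C.10}
$$

**Step 5 (Bias).** Condition on folds 1–4 and consider one group. In case (b), let $\omega$ be the density in (C.8) for the at most $2M+2N$ coordinates on which the fits depend. In the other cases let $\omega=1$. Given the three fits, the mean of $T$ is

$$
T_0=P\big[\tilde g+r_2-h_1r_2-h_2r_1+\omega(h_1h_2+h_1h_1'h_2)\big].
$$

The fits are independent, so $\mathrm ET$ is obtained by replacing each fit by its mean. Replacing $\omega$ by one then costs $O(\eta\tau)=O(\rho)$, by (C.4), (C.8), and (C.9). Comparing with (C.2),

$$
\mathrm ET-\alpha_u=P[(r_1-\bar h_1)(r_2-\bar h_2)]+P[\bar h_1^2\bar h_2-r_1^2r_2]+O(\rho).
$$

The first term is $O(\rho)$ by (C.10). In the second, replace one factor at a time and use $\|r_j\|_4+\|\bar h_j\|_4\lesssim\sqrt\tau$. This gives $O(\tau\sqrt\rho)=O(\rho)$.

**Step 6 (Variance).** Let $n'\asymp n/\log n$ be the size of each part. The error of each fit around its mean has the form $\phi^\top\epsilon$, with $\mathrm E\epsilon=0$ and $\operatorname{Cov}(\epsilon)\preceq(C/n')I$. The three errors are independent. In particular, the squared $L^2(P)$ norm of each fit has mean $O(1+K/n')$.

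In cases (a) and (b), the variance of $T$ given the fits therefore has mean $O(1/n'+K/n'^2)$. In case (c), (C.4) bounds the additional conditional variance by

$$
C\|h_1\|_2^2\|h_2\|_2^2(1+\|h_1'\|_2^2)/n'.
$$

Its mean is $O(1/n')$, because the fits are independent and $K\le n'$ in that case.

It remains to bound the variance of $T_0$. The difference $T_0-\mathrm ET$ is a sum of a bounded number of terms $P[\varphi e_1\cdots e_i]$ with $1\le i\le3$. Here $e_1,\dots,e_i$ are distinct errors. The function $\varphi$ is nonrandom, and $\|\varphi\|_2\lesssim1$ by (C.4) and (C.8).

Let $\mathsf K_l(x,y)=\phi(x)^\top\phi(y)$ be the projection kernel of the space containing $e_l$. Independence and the covariance bound give

$$
\mathrm E\big(P[\varphi e_1\cdots e_i]\big)^2\le\Big(\frac C{n'}\Big)^i\iint\varphi(x)\varphi(y)\prod_{l\le i}\mathsf K_l(x,y)\,dP(x)\,dP(y).
$$

For $i=1$, the integral is at most $\|\varphi\|_2^2$. For $i=2,3$, note that $\mathsf K_l(\cdot,y)$ lies in the corresponding space $\mathcal W$. Its $L^2$ norm is $\|\phi(y)\|$, which is $O(\sqrt K)$ by (C.4) with $q=\infty$. By (C.4) again, its $L^6$ norm has the same order. Hölder's inequality in $x$ now bounds the integral by $CK^{i/2}$. Since $\sqrt K/n'\to0$,

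$$
\operatorname{Var}T\lesssim1/n'+K/n'^2=o(\rho^2).
$$

By Step 5 and Chebyshev's inequality, each group has $|T-\alpha_u|\le C\rho$ with probability at least $3/4$. By (T1), the median fails this bound with probability at most $n^{-2}$. A union bound over the grid and the Lipschitz property of $\alpha_u$ finish the proof. ∎

### C.2. Proof of Corollary 4.1

Apply Theorem 4.2 to each term of (2.1). The ratio is Lipschitz near the true values, so $\epsilon=\max_j\sup_u|\hat\theta_u(j)-\theta_u(j)|=O_P(\rho)$.

Suppose that $\theta_{u_0}(j)=t$ with $|u_0|\le1/2$, and that the derivative is at least $c$ on $\mathcal U$. When $\epsilon\le c/2$, we have $\hat\theta_u(j)<t$ for $u<u_0-\epsilon/c$, and $\hat\theta_{u_0+\epsilon/c}(j)\ge t$. The left inverse taken over $\mathcal U$ is therefore within $\epsilon/c$ of $u_0$. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1. The Least Favorable Laws

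In this appendix $N$ is a free parameter with $N\to\infty$ and $N=O(n^{2/5})$. Constants depend only on $d$.

**Step 1 (A random bounded polynomial).** Put $\sigma^2=1/(2dN^{d+1})$. Draw disjoint sets $J_1,\dots,J_d$ of size $N$ uniformly at random, and let $J$ be their union. Define

$$
a(x)=\sigma\sum_{i_1\in J_1,\dots,i_d\in J_d}\gamma_{i_1\dots i_d}\,x_{i_1}\cdots x_{i_d}.
$$

Here $\gamma$ is a standard Gaussian array conditioned on the convex body

$$
\mathcal C=\big\{\gamma:\ \|a\|_\infty\le1,\ \ |\partial_ia|_2^2\le2\sigma^2N^{d-1}\text{ for all }i\big\}.
$$

The Gaussian probability of $\mathcal C$ tends to one. Indeed, before conditioning each $a(x)$ is $N(0,1/(2dN))$, so the first constraint fails with probability at most $2^{dN+1}e^{-dN}$. The chi-square Chernoff bound shows that the second fails with probability at most $dN(2/e)^{N^{d-1}/2}$.

On $\mathcal C$ we have $|a|_2^2=\sum_{i\in J_1}|\partial_ia|_2^2\le1/(dN)$. By the law of large numbers, $|a|_2^2\ge1/(4dN)$ with prior probability $1-o(1)$.

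Given the sets, the prior is invariant under changing the signs of any coordinates of $x$. Hence the prior law of $a(x)$ is symmetric, and it depends neither on $x$ nor on the sets. Below, $\mathbf E$ denotes prior expectation.

**Step 2 (The laws).** Under $P_a$, let $X$ be uniform, let $D=Z$, and let

$$
P_a(Z=1\mid X)=\Lambda(a(X)),\qquad P_a(Y\le u\mid Z,X)=\Lambda(u+Za(X)).
$$

The density of $(Z,Y)$ given $a(X)=t$ is

$$
\pi(t;1,y)=\Lambda(t)\Lambda'(y+t),\qquad\pi(t;0,y)=\Lambda(-t)\Lambda'(y).
$$

Put $\pi_0(z,y)=\mathbf E\,\pi(a(x);z,y)$, which does not depend on $x$. Under $P_0$, let $X$ be uniform, let $D=Z$, and let $(Z,Y)\sim\pi_0$ be independent of $X$. Then $m=1/2$ and $g_u=2\mathbf E[\Lambda(a(x))\Lambda(u+a(x))]$. Since $\Lambda(-2)>\Lambda'(2)>1/10$, the laws $P_0$ and $P_a$ all belong to $\mathcal P_n^\circ$.

Changing the signs of the coordinates in $J_1$ turns $a$ into $-a$. So under every $P_a$ we have $\alpha_0=1/2$, and both the distribution effect at zero and the median effect vanish. Under $P_0$,

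$$
\alpha_0-\tfrac12=2\mathbf E\{\Lambda(a(x))-\tfrac12\}^2\gtrsim\mathbf E|a|_2^2\gtrsim1/N .
$$

Since $\alpha_u$ is $1/4$-Lipschitz, the median effect under $P_0$ is at most $-c/N$. For each of the three targets, $\Delta(P_a)$ is thus free of $a$, and

$$
|\Delta(P_0)-\Delta(P_a)|\ge c/N.\tag{D.1}
$$

**Step 3 (Likelihood ratios).** Put $L_a=dP_a/dP_0-1=\pi(a(x);z,y)/\pi_0(z,y)-1$. Every derivative of $\Lambda'$ is bounded by a multiple of $\Lambda'$. Also $\Lambda'(y+t)\le e^2\Lambda'(y+t')$ for $|t|,|t'|\le1$. Therefore $\pi(t;z,y)/\pi_0(z,y)$ and its first $d+1$ derivatives in $t$ are bounded on $|t|\le1$, uniformly in $(z,y)$.

From now on, inner products and norms are those of $L^2(P_0)$. Expand

$$
L_a=\sum_{S\subseteq J}L_{a,S}(z,y)\,x_S .
$$

Given the sets, $L_a(x,z,y)$ has prior mean zero at every point. Moreover, $\|a-a'\|=\sigma\|\gamma-\gamma'\|$ for two polynomials built on the same sets. So $\gamma\mapsto\langle L_a,\varphi\rangle$ is centered and $C\sigma\|\varphi\|$-Lipschitz, and $\gamma\mapsto L_{a,S}(z,y)$ is centered and $C\sigma$-Lipschitz. By (T4), given the sets,

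$$
\mathbf Ee^{\langle L_a,\varphi\rangle}\le e^{C\sigma^2\|\varphi\|^2},\qquad\mathbf Ee^{sL_{a,S}(z,y)}\le e^{C\sigma^2s^2}\quad(s\in\mathbb R).\tag{D.2}
$$

Let $a'$ be an independent draw, with union $J'$. Put $I=J\cap J'$ and $t=|I|$, and define

$$
F=\langle L_a,L_{a'}\rangle=\sum_{S\subseteq I}\langle L_{a,S},L_{a',S}\rangle,\qquad U_a=\sum_{S\subseteq I}\|L_{a,S}\|^2 .
$$

Since $N^2=O(k^{4/5})$, for large $n$ and all $j\ge1$,

$$
\Pr(t\ge j)\le\binom{dN}j\Big(\frac{dN}k\Big)^j\le k^{-j/6}.\tag{D.3}
$$

Finally, let $\bar P=\mathbf EP_a^n$ be the mixture law of the sample.

### D.2. Proof of Theorem 4.3

Take $N=\lceil A/\rho\rceil$, where $A$ is a large constant. Then $n\sigma^2\to0$, because $2(d+1)/(d+3)>1$. Since $1+F\ge0$,

$$
1+\chi^2(\bar P,P_0^n)=\mathbf E(1+F)^n\le\mathbf Ee^{nF}\le\mathbf E\exp(Cn^2\sigma^2U_{a'}).
$$

The last step conditions on $a'$ and on the sets of $a$, and applies (D.2) with $\varphi=n\sum_{S\subseteq I}L_{a',S}x_S$.

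The sum $\sum_{S\ni i}\|L_{a',S}\|^2$ is one quarter of the mean squared change in $L_{a'}$ when $x_i$ is flipped. By the derivative bound, it is at most $C|\partial_ia'|_2^2\le2C\sigma^2N^{d-1}$. Hence

$$
U_{a'}\le\|L_{a',\emptyset}\|^2+Ct\sigma^2N^{d-1}.
$$

Given the sets, Jensen's inequality over $(z,y)$ and the second bound in (D.2) yield

$$
\mathbf E\exp\big(Cn^2\sigma^2\|L_{a',\emptyset}\|^2\big)\le(1-C'n^2\sigma^4)^{-1/2}\to1 .
$$

Next, $n^2\sigma^4N^{d-1}\le n^2N^{-(d+3)}\le\ell/A^{d+3}$. For large $A$, (D.3) therefore gives

$$
1+\chi^2(\bar P,P_0^n)\le(1+o(1))\,\mathbf Ek^{t/10}\le(1+o(1))\Big(1+\sum_{j\ge1}k^{-j/15}\Big)\to1 .
$$

So the total variation distance between $\bar P$ and $P_0^n$ tends to zero. By (D.1), any estimator misses by at least $c/(2N)$ with probability at least $1/2-o(1)$, either under $P_0$ or under some $P_a$.

An honest interval contains the common value $\Delta(P_a)$ with $\bar P$-probability at least $1-\beta$, and hence with $P_0$-probability at least $1-\beta-o(1)$. It contains $\Delta(P_0)$ with $P_0$-probability at least $1-\beta$. Together with (D.1), this proves the length bound. ∎

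### D.3. Proof of Theorem 4.4

**Step 1 (Reduction).** Write $q=q_n$ and take $N=\lceil A(nq^{d^2})^{1/(d+1)}\rceil$, where $A$ is a large constant. Expand

$$
\frac{d\bar P}{dP_0^n}=\sum_{B\subseteq\{1,\dots,n\}}\bar L_B,\qquad\bar L_B=\mathbf E\prod_{i\in B}L_a(W_i).
$$

Under $P_0^n$ these terms are orthogonal, and $\|\bar L_B\|^2=\mathbf EF^{|B|}$. Terms with $|B|>q$ are orthogonal to every estimator of order $q$. By Cauchy–Schwarz,

$$
\big(\mathrm E_{\bar P}\hat\Delta-\mathrm E_{P_0}\hat\Delta\big)^2\le\operatorname{Var}_{P_0}(\hat\Delta)\sum_{j=1}^q\binom nj\mathbf EF^j.\tag{D.4}
$$

**Step 2 (Moments of $F$).** We have $|F|\le(U_a+U_{a'})/2$. Split the sum defining $U_a$ at $|S|=d^2$.

The Taylor polynomial of order $d$ for $L_a$, taken in the variable $a(x)$ at zero, has degree at most $d^2$ in $x$. The terms with $|S|>d^2$ therefore come from the remainder. By hypercontractivity, their total contribution is at most

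$$
C\,P_0[|a|^{2d+2}]\lesssim|a|_2^{2d+2}\lesssim\sigma^2 .
$$

There are at most $(t+1)^{d^2}$ other terms. Given the sets, each has prior $L^j$ norm at most $Cj\sigma^2$, by (D.2) and Minkowski's inequality over $(z,y)$. Thus

$$
\mathbf E|F|^j\le(Cj\sigma^2)^j\,\mathbf E(t+1)^{d^2j}.
$$

By (D.3), $\Pr(t\ge i)\le e^{-i}$. So the last expectation is at most $(Cq^{d^2})^j$ for $j\le q$. Using $\binom nj\le(en/j)^j$, the sum in (D.4) is at most $\sum_{j\ge1}(Cn\sigma^2q^{d^2})^j$. This is at most one when $A$ is large.

**Step 3 (Conclusion).** Let $\epsilon$ be the largest root mean squared error over $\mathcal P_n^\circ$. All biases, and the standard deviation under $P_0$, are at most $\epsilon$. By (D.1) and (D.4), $c/N-2\epsilon\le\epsilon$. ∎

### D.4. Proof of Theorem 4.1(ii)

Take $N=\lceil n^{1/(d+1)}\rceil$, so that $\sigma\le n^{-1/2}$. For $S\ne\emptyset$, the functions $zx_S$ and $z1(y\le0)x_S$ have mean zero under $P_0$. Their means under $P_a$ are therefore their inner products with $L_a$.

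By (D.2) and a union bound over $1\le|S|\le d$, all these means are $O(\sqrt{\ell/n})$ with prior probability $1-o(1)$. Fix such an $a$ that also satisfies $|a|_2^2\ge1/(4dN)$, and let $P_n=P_a$. If $\kappa_0$ is large, Hoeffding's inequality shows that, with probability $1-o(1)$,

$$
\max_{1\le|S|\le d}\ |\mathbb E_n[x_S(X)]|\vee|\mathbb E_n[Zx_S(X)]|\vee|\mathbb E_n[ZV_0x_S(X)]|\le\lambda/3 .
$$

On this event, at any constant $h$, every nonconstant coordinate of the gradient of either sample loss at $u=0$ is at most $2\lambda/3$ in absolute value. Apply the gradient inequality at the constant that minimizes the penalized criterion among constants. Every $h$ then has a criterion value that exceeds this minimum by at least $(\lambda/3)\sum_{S\ne\emptyset}|h_S|$. So $\hat a$ and $\hat b_0$ are constant.

The first-order condition for the intercept gives $|\mathbb E_n[Z(V_0-\hat g_0)]|\le\lambda$. Consequently,

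$$
\hat\alpha_0^L=\frac{\mathbb E_n[ZV_0]}{\mathbb E_n[Z]}+O_P(\lambda)=\frac12+2\operatorname{Var}\Lambda(a(X))+O_P(\lambda).
$$

The true value is $\alpha_0=1/2$. The variance term is at least $c/N$, and $\lambda=o(1/N)$ because $d\ge2$. ∎
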